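\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{question}{Question}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Restaking vs.\ Proof-of-Stake at a Fixed Security Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mamageishvili and Sudakov compare restaking with Proof-of-Stake (PoS) through two quantities. Restaking savings are the relative extra stake needed to split a secure restaking graph into secure PoS protocols. PoS savings are the relative extra stake needed to merge secure PoS protocols into a secure restaking graph. We study the worst case of both when every service has security parameter $\alpha$. First, we show that for $\alpha\le 1/4$ the worst-case restaking savings are exactly $\frac{1}{2\alpha}-1$, where the previous upper bound was $\frac1\alpha$. For $\alpha>1/4$ we improve the upper bound but do not find the exact value. Second, we show that for every $\alpha\in(0,1)$ the worst-case PoS savings are exactly $\frac1\alpha$. The lower bound comes from a tree of nested services. The same tree gives graphs on which no secure stake vector is asymptotically cheaper than the best one satisfying EigenLayer's sufficient condition.
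\end{abstract}

\section{Introduction}

A Proof-of-Stake (PoS) protocol deters misbehavior by making the attackers lose at least as much stake as they can gain. In restaking, one deposit backs several services at once. This may reduce the capital that has to be locked, but it also lets a coalition attack many services and pay only once.

Mamageishvili and Sudakov~\cite{MS} measure both effects by the cost of moving from one design to the other, when stake can be added to validators but not withdrawn. The cost of moving from restaking to PoS, relative to the initial total stake, is called {\it restaking savings}. The cost of the opposite move is called {\it PoS savings}. They show that both can be arbitrarily large.

In their examples, the share $\alpha$ of stake needed to attack a service tends to zero as the network grows. In a deployed system, this {\it security parameter} is a constant set by the consensus protocol. For restaking savings, \cite{MS} gives an upper bound of $1/\alpha$, singled out there as particularly relevant in practice, and a lower bound of about $1/(6\alpha)$ for small $\alpha$. For PoS savings, the upper bound in~\cite{MS} grows with the number of validators per service. In this paper we ask what the best possible bounds in terms of $\alpha$ are.

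The next example turns out to be a worst case for restaking savings.

\begin{example}\label{ex}
Three services have value $1$ and security parameter $1/4$. A validator with stake $3$ secures all of them. Each service also has many tiny validators of its own, with total stake $1$.
\end{example}

The tiny validators hold exactly a quarter of the stake on their service, which is not enough to attack. The large validator cannot gain more than it loses. So the graph is secure, with total stake $6$. In a separate PoS protocol, the tiny validators can form a coalition of almost any size below $1$. Keeping all these coalitions below the threshold takes a total stake of almost $4$ per service. The stake must therefore almost double. We prove that at parameter $1/4$, doubling suffices for every secure restaking graph. The earlier bound allowed a factor of five.

\paragraph*{Our Contributions}
\begin{enumerate}
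\item If all security parameters lie in $[\alpha,1/4]$, restaking savings are at most $\frac1{2\alpha}-1$ (Theorem~\ref{thm:RSupper}). The proof applies the security condition to two disjoint coalitions, which are built together with the division of stake. A matching construction shows that the bound is optimal for every $\alpha\le1/4$ (Theorem~\ref{thm:RSlower}).

\item For arbitrary security parameters in $(0,1)$, restaking savings are at most $\max\{1,\frac1{2\alpha_2}-\frac12\}$, where $\alpha_2$ is the second smallest parameter (Proposition~\ref{prop:greedy}). This is always below the bound $1/\alpha_2$ of~\cite{MS}. It leaves the exact values at the parameters $1/3$ and $1/2$ open.

\item If all security parameters are at least $\alpha$, PoS savings are at most $1/\alpha$, whatever the size of the graph (Proposition~\ref{prop:PoSSupper}). We construct protocols that approach this bound for every $\alpha\in(0,1)$ (Theorem~\ref{thm:PoSSlower}).

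\item A variant of this construction needs a total stake of almost $1/\alpha$ times the total value of the services, even if all stakes may be chosen freely (Corollary~\ref{cor:free}). Thus, for a common parameter $\alpha$, no sufficient condition for security has a smaller worst-case stake requirement than that of EigenLayer.
\end{enumerate}

\subsection*{Related Work}

The model and its standard sufficient condition for security come from the EigenLayer whitepaper~\cite{eigenlayer}. Durvasula and Roughgarden~\cite{DR} show how over-collateralization limits cascades of attacks. Chitra and Pai~\cite{CP} add rewards and rebalancing of stake to the model. Bar-Zur and Eyal~\cite{BE} allow partial allocations, prove that deciding security is co-NP-complete, and compute minimum stakes for symmetric networks. More recently, \cite{ZCM} bounds slashing risk under a cap on the reuse of collateral, and~\cite{Liu} compares staking with restaking for the settlement of prediction markets.

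The closest work is~\cite{MS}, and to our knowledge its bounds on the two kinds of savings were the best available. We use its definitions and its basic PoS constructions. Our lower bound on restaking savings uses its graph, with different values and stakes and a sharper analysis. Three further ingredients are classical. Lemma~\ref{lem:signs} is a special case of a theorem of Holzman and Kleitman~\cite{HK}. The telescoping sum in Lemma~\ref{lem:tree} is an entropy increment argument. The concave program in Proposition~\ref{prop:PoSSupper} is of the type introduced by Eisenberg and Gale~\cite{EG}.

\section{Notation and Model}

We work in the model of~\cite{MS}. A restaking graph $G$ is specified by:
\begin{itemize}
\item a finite set $S$ of services, where $s\in S$ has value $\pi_s>0$ and security parameter $\alpha_s\in(0,1)$,
\item a finite set $V$ of validators, where $v\in V$ has stake $\sigma_v\ge0$,
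\item a bipartite graph between $S$ and $V$ with no isolated vertices.
\end{itemize}
We write $N(s)$ for the set of validators adjacent to $s$, and $N(Q)=\bigcup_{s\in Q}N(s)$. For a vector $x$ and a set $A$, let $x(A)=\sum_{i\in A}x_i$, and let $T(x)$ be the sum of all coordinates of $x$. Vectors are nonnegative and are compared coordinatewise. The unit vector of a validator $w$ is $e_w$.

\begin{definition}
A set $A\subseteq V$ attacks $s$ if $\sigma(A\cap N(s))>\alpha_s\,\sigma(N(s))$. The set of services that $A$ attacks is $M(A)$. The graph $G$ is secure if $\pi(M(A))\le\sigma(A)$ for all $A\subseteq V$.
\end{definition}

A service with no stake on it is regarded as attacked by every set, so it is never secure. This convention is implicit in~\cite{MS}.

A PoS protocol is a restaking graph with one service. Thus a nonzero vector $c$ supported on $N(s)$ is {\it secure for $s$} if no set $A$ satisfies
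$$\alpha_sT(c)<c(A)<\pi_s.$$
A {\it secure division} of $G$ is a family $(c^s)_{s\in S}$ in which each $c^s$ is secure for $s$ and $\sum_sc^s\ge\sigma$. Its {\it cost} is $\sum_sT(c^s)$.

\begin{definition}
The restaking savings of a secure graph $G$ are
$$RS(G)=\frac{\text{minimum cost of a secure division of }G}{T(\sigma)}-1.$$
\end{definition}

We call $G$ an {\it aggregate} of secure PoS protocols if $\sigma=\sum_s\sigma^s$, where each $\sigma^s$ is secure for $s$. In this case $T(\sigma^s)\ge\pi_s$ for all $s$, and hence $T(\sigma)\ge T(\pi)$.

\begin{definition}
The PoS savings of an aggregate $G$ are
$$PoSS(G)=\min_\tau\frac{T(\tau)-T(\sigma)}{T(\sigma)},$$
where $\tau$ ranges over the stake vectors $\tau\ge\sigma$ that make $G$ secure.
\end{definition}

Let $RS(\alpha)$ and $PoSS(\alpha)$ be the suprema of these quantities over the instances in which every service has security parameter $\alpha$.

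\begin{question}
What are $RS(\alpha)$ and $PoSS(\alpha)$?
\end{question}

The sufficient condition of EigenLayer~\cite{eigenlayer} asks that
\begin{equation}\label{eq:eigen}
g_v(\sigma):=\sum_{s:\,v\in N(s)}\frac{\pi_s}{\alpha_s\,\sigma(N(s))}\le1\qquad\text{for all }v\in V.
\end{equation}
It implies security, because for every $A\subseteq V$,
$$\pi(M(A))\le\sum_{s\in S}\pi_s\frac{\sigma(A\cap N(s))}{\alpha_s\,\sigma(N(s))}=\sum_{v\in A}\sigma_vg_v(\sigma)\le\sigma(A).$$

We use two standard tools. The first is the weighted form of Hall's theorem~\cite{Gale}. Take a bipartite graph with nonnegative demands on one side and nonnegative capacities on the other. Suppose that the total demand of every set is at most the total capacity of its neighborhood. Then there are nonnegative edge weights that meet all demands exactly and respect all capacities. The second is Pinsker's inequality~\cite{CT}, in the form
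$$\sum_iq_i\ln\frac{q_i}{p_i}\ge2\max_i(p_i-q_i)^2$$
for positive probability vectors $p$ and $q$.

\section{Results}

We begin with upper and lower bounds on restaking savings, and then turn to PoS savings.

\subsection{Restaking Savings}

All our divisions are assembled from three constructions. The first and the third appear in~\cite{MS}.

\begin{lemma}\label{lem:local}
Let $s\in S$, and let $z$ be a vector supported on $N(s)$ with $T(z)=b$.
\begin{enumerate}
\item[(i)] Some $c\ge z$ is secure for $s$ and has $T(c)=\max\{b,\pi_s/\alpha_s\}$.
\item[(ii)] For every $w\in N(s)$, some $c\ge\pi_se_w+z$ is secure for $s$ and has
$$T(c)=\max\left\{\pi_s+b,\ \frac{\min\{\pi_s,b\}}{\alpha_s}\right\}.$$
\item[(iii)] If $G$ is secure, the restriction of $\sigma$ to $N(s)$ is secure for $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every vector with $\alpha_sT(c)\ge\pi_s$ is secure, which gives (i). For (ii), start from $\pi_se_w+z$ and add stake to $w$ until the stated total is reached. If $b\ge\pi_s$, then $\alpha_sT(c)\ge\pi_s$. If $b<\pi_s$, a set without $w$ holds at most $b\le\alpha_sT(c)$, while a set with $w$ holds at least $\pi_s$. For (iii), a profitable attack on the restriction would also be profitable in $G$.
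\end{proof}

A greedy argument already improves the bound of~\cite{MS} for all security parameters.

\begin{proposition}\label{prop:greedy}
Let $G$ be secure, with at least two services, labeled so that $\alpha_1\le\alpha_2\le\cdots$. Then
$$RS(G)\le\max\left\{1,\ \frac1{2\alpha_2}-\frac12\right\}.$$
\end{proposition}

\begin{proof}
Put $R=\max\{2,\frac1{2\alpha_2}+\frac12\}$. Secure service $1$ by construction (iii), at cost $b_1=\sigma(N(1))$, and set $A=N(1)$.

While some service $s$ is not attacked by $A$, give it all the stake of $N(s)\setminus A$, and then add these validators to $A$. The amount $b_s$ given to $s$ is at least $(1-\alpha_s)\sigma(N(s))$. We claim that $s$ can be secured at cost at most $b_s+\pi_s$. If $\sigma(N(s))\le\pi_s/\alpha_s$, construction (iii) costs
$$\sigma(N(s))\le b_s+\alpha_s\sigma(N(s))\le b_s+\pi_s.$$
Otherwise $b_s\ge\pi_s/\alpha_s-\pi_s$, and construction (i) proves the claim.

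Once $s$ has been chosen, $A$ attacks it, so the process stops. At that point $\sum b_s=\sigma(A)$, where the sum is over service $1$ and the chosen services. Moreover, $A$ attacks every service, so $T(\pi)\le\sigma(A)$.

Give the stake of each validator outside $A$ to any adjacent service. Such a service has not been secured yet. By (ii), each remaining service $s$, having received some amount $b\ge0$, can be secured at cost at most $(R-1)\pi_s+Rb$. Here we use $R\ge2$ and $1/\alpha_s\le2R-1$. The total cost is at most
$$\sigma(A)+(R-1)T(\pi)+R\,\sigma(V\setminus A)\le R\,T(\sigma).\qedhere$$
\end{proof}

To reach the exact value, we will use two disjoint attacking sets in place of one. The next lemma shows that a random partition often supplies them. It follows from~\cite{HK}, but this case has a short direct proof.

\begin{lemma}\label{lem:signs}
Let $q_1,\dots,q_r\in[0,1/4]$ have sum at most $1$, and let $\xi_1,\dots,\xi_r$ be independent uniform signs. Then $\Pr\left[\,|\sum_i\xi_iq_i|<1/2\,\right]\ge3/8$.
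\end{lemma}

\begin{proof}
We may assume that all $q_i$ are positive and that their sum is at least $1/2$. If they all equal $1/4$, then $r$ is $2$, $3$ or $4$, and the probability is $1/2$, $3/4$ or $3/8$, respectively.

Otherwise, relabel so that $q_r<1/4$. Let $j$ be the first index with $q_1+\dots+q_j\ge1/2$. The three groups $\{1,\dots,j-1\}$, $\{j,r\}$ and $\{j+1,\dots,r-1\}$ partition the indices, and in each group the numbers sum to less than $1/2$. Condition on the absolute values $a\ge b\ge c$ of the three signed group sums. Their signs can be taken to be independent and uniform. With probability $1/2$ the signs of $a$ and $b$ differ, and then the total has absolute value at most $a-b+c\le a<1/2$.
\end{proof}

\begin{theorem}\label{thm:RSupper}
Let $0<\alpha\le1/4$, and let $G$ be a secure restaking graph with $\alpha_s\in[\alpha,1/4]$ for all $s\in S$. Then
$$RS(G)\le\frac1{2\alpha}-1.$$
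\end{theorem}

\begin{proof}
Put $\lambda=\frac1{2\alpha}\ge2$. We need a secure division of cost at most $\lambda T(\sigma)$. Construction (ii) costs at most $\lambda(\pi_s+b)$, which is within this budget if the amount $\pi_s$ comes from the existing stake of one validator. Step~1 arranges this for the services that a single validator attacks. Steps~2 and~3 find a set $C$ of other services that can absorb enough stake to pay for the rest. Step~4 builds the division.

\medskip\noindent{\it Step 1: services attacked by one validator.}
Let $S^*$ be the set of services that no single validator attacks. For each $s\notin S^*$, fix a validator $w(s)$ that attacks it. Define the remaining stakes
$$y_v=\sigma_v-\sum_{s\notin S^*:\,w(s)=v}\pi_s.$$
A set $A$ attacks every $s\notin S^*$ with $w(s)\in A$. Security therefore gives
\begin{equation}\label{eq:residual}
\pi(M(A)\cap S^*)\le y(A)\qquad\text{for all }A\subseteq V.
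\end{equation}
In particular, $y\ge0$. Attacks are still defined by the original stakes $\sigma$.

An {\it assignment} to a set $C\subseteq S^*$ is a family of vectors $(x^s)_{s\in C}$ such that $x^s$ is supported on $N(s)$, $T(x^s)\le4\pi_s$, and $\sum_{s\in C}x^s\le y$. We will find $C$ and an assignment with
\begin{equation}\label{eq:goal}
\sum_{s\in C}T(x^s)\ge\pi(S^*)+\pi(C).
\end{equation}

\medskip\noindent{\it Step 2: a maximal pair of coalitions.}
Say that an assignment {\it exhausts} $X\subseteq V$ if $\sum_sx^s_v$ equals $y_v$ for $v\in X$ and equals $0$ for $v\notin X$. Call a triple $(X_1,X_2,C_0)$ {\it admissible} if:
\begin{itemize}
\item $X_1$ and $X_2$ are disjoint sets of validators,
\item $C_0\subseteq S^*\cap M(X_1)\cap M(X_2)$,
\item some assignment to $C_0$ exhausts $X_1\cup X_2$.
\end{itemize}
The triple of empty sets is admissible. Fix an admissible triple for which $X=X_1\cup X_2$ has the most elements, and let
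$$P=S^*\setminus(M(X_1)\cup M(X_2)).$$

Extend $X_1,X_2$ to a partition $V_1,V_2$ of $V$ by placing each remaining validator independently and uniformly at random. Fix $s\in P$, and measure stakes as shares of $\sigma(N(s))$. The shares $a_1,a_2$ of $X_1,X_2$ are at most $1/4$, since neither set attacks $s$. The share $q_v$ of each $v\in N(s)\setminus X$ is at most $1/4$, since $s\in S^*$. The shares of $V_1$ and $V_2$ differ by
$$\Big|\,a_1-a_2+\sum_{v\in N(s)\setminus X}\xi_vq_v\,\Big|,$$
where the $\xi_v$ are independent uniform signs. By symmetry, this has the same distribution if we replace $a_1-a_2$ by $|a_1-a_2|$ times another independent sign. By Lemma~\ref{lem:signs}, the difference is below $1/2$ with probability at least $3/8$. In that event both shares exceed $1/4$, so both $V_1$ and $V_2$ attack $s$. Hence we can fix a partition for which $C_1=P\cap M(V_1)\cap M(V_2)$ satisfies
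\begin{equation}\label{eq:C1}
\pi(C_1)\ge\tfrac38\,\pi(P).
\end{equation}

\medskip\noindent{\it Step 3: the services in $C_1$ can be filled from outside $X$.}
For $Q\subseteq C_1$, put
$$\delta(Q)=4\pi(Q)-y(N(Q)\setminus X).$$
We claim that $\delta(Q)\le0$ for all $Q$. Suppose not. Choose $Q$ maximizing $\delta$, and put $Y=N(Q)\setminus X$. Then $Q$ is nonempty. So is $Y$, because $X$ holds at most half of the stake on any service in $P$.

For $Z\subseteq Y$, let $Q_Z$ consist of the services in $Q$ with a neighbor in $Z$. Since $N(Q\setminus Q_Z)\setminus X\subseteq Y\setminus Z$, we have
$$\delta(Q)\ge\delta(Q\setminus Q_Z)\ge\delta(Q)-4\pi(Q_Z)+y(Z).$$
Thus $y(Z)\le4\pi(Q_Z)$ for all $Z\subseteq Y$. By Hall's theorem, some assignment to $Q$ exhausts $Y$. Now consider the triple
$$\big(X_1\cup(Y\cap V_1),\ X_2\cup(Y\cap V_2),\ C_0\cup Q\big).$$
Its two coalitions agree with $V_1$ and $V_2$ on $N(Q)$, so both attack every service in $Q$. Both still attack every service in $C_0$. As $Q\subseteq P$ is disjoint from $C_0$, the two assignments together exhaust $X\cup Y$. So this triple is admissible, contradicting the maximality of $X$. The claim follows.

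By the claim and Hall's theorem, there is an assignment to $C_1$ that uses only validators outside $X$ and has $T(x^s)=4\pi_s$ for every $s\in C_1$. Combine it with the assignment to $C_0$, and put $C=C_0\cup C_1$. Then
$$\sum_{s\in C}T(x^s)=y(X_1)+y(X_2)+4\pi(C_1).$$
Every service in $S^*\setminus P$ is attacked by $X_1$ or $X_2$, and every service in $C_0$ is attacked by both. So~\eqref{eq:residual} gives
$$y(X_1)+y(X_2)\ge\pi(S^*\setminus P)+\pi(C_0).$$
By~\eqref{eq:C1}, $4\pi(C_1)\ge\pi(P)+\pi(C_1)$. Adding the last two inequalities proves~\eqref{eq:goal}.

\medskip\noindent{\it Step 4: the division.}
Let $z=y-\sum_{s\in C}x^s$ be the stake that is still unused. Since $T(y)=T(\sigma)-\pi(S\setminus S^*)$, inequality~\eqref{eq:goal} gives
\begin{equation}\label{eq:z}
T(z)\le T(\sigma)-T(\pi)-\pi(C).
\end{equation}
Give each $z_v$ to any service adjacent to $v$, and let $z^s$ be the vector received by $s$. We choose $c^s$ by Lemma~\ref{lem:local}, using $1/\alpha_s\le2\lambda$.
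\begin{itemize}
\item For $s\notin C$, apply (ii) to $z^s$. Take $w=w(s)$ if $s\notin S^*$, and any $w\in N(s)$ otherwise. The cost is at most $\lambda(\pi_s+T(z^s))$.
\item For $s\in C$, apply (i) to $x^s+z^s$. As $\lambda\ge2$, the cost is at most
$$\max\{4\pi_s+T(z^s),\,2\lambda\pi_s\}\le\lambda(2\pi_s+T(z^s)).$$
\end{itemize}
This is a secure division, because
$$\sum_{s\in S}c^s\ge\sum_{s\notin S^*}\pi_se_{w(s)}+\sum_{s\in C}x^s+z=\sigma.$$
By~\eqref{eq:z}, its cost is at most $\lambda\big(T(\pi)+\pi(C)+T(z)\big)\le\lambda T(\sigma)$.
\end{proof}

We now show that Theorem~\ref{thm:RSupper} cannot be improved. The construction generalizes Example~\ref{ex}, and has the same shape as the one in~\cite[Theorem~2]{MS}.

\begin{theorem}\label{thm:RSlower}
For every $\alpha\in(0,1/2]$, we have $RS(\alpha)\ge\frac1{2\alpha}-1$.
\end{theorem}

\begin{proof}
Take $m\ge1/\alpha-1$ services, each with value $1$ and parameter $\alpha$. One validator with stake $m$ secures all of them. Each service also has $k$ small validators with stake $1/k$ each, which secure nothing else. Thus $T(\sigma)=2m$. The small validators hold a share $1/(m+1)\le\alpha$ of their service. So every attack includes the large validator, and costs at least $m=T(\pi)$. The graph is secure.

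Consider a secure division, and let $c$ be the vector of one service. Each of its $k$ small validators has $c_v\ge1/k$. Suppose that $T(c)<1/\alpha$, and put $\delta=1-\alpha T(c)\in(0,1)$. By security, no set of coordinates of $c$ has its sum in $(1-\delta,1)$.

The coordinates smaller than $\delta$ sum to at most $1-\delta$. Otherwise, adding them one at a time would produce a sum in this interval. At most $1/(\alpha\delta)$ coordinates are $\delta$ or larger. Therefore
$$1-\delta\ge\frac1k\Big(k-\frac1{\alpha\delta}\Big),$$
which means $\delta\le(\alpha k)^{-1/2}$. So every service costs at least $(1-(\alpha k)^{-1/2})/\alpha$, and
$$RS(G)\ge\frac{1-(\alpha k)^{-1/2}}{2\alpha}-1.$$
Letting $k\to\infty$ finishes the proof.
\end{proof}

\begin{corollary}
$RS(\alpha)=\frac1{2\alpha}-1$ for every $\alpha\in(0,1/4]$.
\end{corollary}

\subsection{PoS Savings}

For a lower bound on PoS savings, we must handle every possible way of adding stake. If each validator holds only a small share of each service, a random set of slightly more than an $\alpha$ fraction of the validators attacks almost all services. Security then requires a total stake of almost $T(\pi)/\alpha$. The difficulty is that added stake can be concentrated on a few validators, which defeats this attack. We rule this out by placing services at many nested scales. A bounded amount of stake can be concentrated at only a few of them.

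Fix $\alpha\in(0,1)$ and an integer $k\ge2$. Consider the complete $k$-ary tree of depth $k$. Let $L$ be its set of $\ell=k^k$ leaves, and $I$ its set of internal nodes. For a node $u$, let $L_u$ be the set of leaves in its subtree, and let $\mu_u=|L_u|/\ell$. The graph $H_k$ is defined as follows:
\begin{itemize}
\item the validators are the leaves, together with one validator $w_u$ for each $u\in I$,
\item each $u\in I$ is a service with parameter $\alpha$, value $\pi_u=\mu_u/k$ and neighborhood $L_u\cup\{w_u\}$.
\end{itemize}
There are $k$ levels of internal nodes, each of total value $1/k$, so $T(\pi)=1$.

\begin{lemma}\label{lem:tree}
Let $0<\varepsilon<(1-\alpha)/2$ and $B=2+1/\alpha$, and let $k$ be sufficiently large in terms of $\alpha$ and $\varepsilon$. Suppose that the stake vector $\tau$ makes $H_k$ secure, that $T(\tau)\le B$, and that $\tau_v\ge\varepsilon/\ell$ for all $v\in L$. Then
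$$\tau(L)\ge\frac{1-\varepsilon}{\alpha+2\varepsilon}.$$
\end{lemma}

\begin{proof}
Write $t_u=\tau(L_u)$, so that $t_u\ge\varepsilon\mu_u$. For $u\in I$ with children $u_1,\dots,u_k$, define
$$r_u=\frac{\tau_{w_u}}{t_u},\qquad h_u=\max_i\frac{t_{u_i}}{t_u},\qquad D_u=\frac1k\sum_{i=1}^k\ln\frac{t_u}{k\,t_{u_i}}.$$
We first show that $r_u$ and $h_u$ are small on average. Since $t_u\ge\varepsilon k\pi_u$,
\begin{equation}\label{eq:r}
\sum_{u\in I}\pi_ur_u\le\frac1{\varepsilon k}\sum_{u\in I}\tau_{w_u}\le\frac B{\varepsilon k}.
\end{equation}
Since $\mu_{u_i}=\mu_u/k$, we have
$$\mu_uD_u=\mu_u\ln\frac{t_u}{\mu_u}-\sum_{i=1}^k\mu_{u_i}\ln\frac{t_{u_i}}{\mu_{u_i}}.$$
When we sum over $u\in I$, only the terms of the root and the leaves remain:
$$k\sum_{u\in I}\pi_uD_u=\ln\tau(L)-\frac1\ell\sum_{v\in L}\ln(\ell\tau_v)\le\ln\frac B\varepsilon.$$
Pinsker's inequality, with $q_i=1/k$ and $p_i=t_{u_i}/t_u$, gives $h_u\le1/k+\sqrt{D_u/2}$. The values $\pi_u$ sum to $1$, so concavity of the square root gives
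\begin{equation}\label{eq:h}
\sum_{u\in I}\pi_uh_u\le\frac1k+\sqrt{\frac{\ln(B/\varepsilon)}{2k}}.
\end{equation}

Now let $A$ contain each leaf independently with probability $\alpha+2\varepsilon$. The variable $Z_u=\tau(A\cap L_u)/t_u$ has mean $\alpha+2\varepsilon$. Every $v\in L_u$ has $\tau_v\le h_ut_u$, so
$$\operatorname{Var}Z_u\le\frac14\sum_{v\in L_u}\Big(\frac{\tau_v}{t_u}\Big)^2\le\frac{h_u}4.$$
The set $A$ attacks $u$ exactly when $Z_u>\alpha(1+r_u)$. If $r_u\le\varepsilon$, failure implies $Z_u\le\alpha+\varepsilon$, which has probability at most $h_u/(4\varepsilon^2)$ by Chebyshev's inequality. If $r_u>\varepsilon$, then $r_u/\varepsilon>1$. In both cases,
$$\Pr[u\notin M(A)]\le\frac{h_u}{4\varepsilon^2}+\frac{r_u}\varepsilon.$$
By~\eqref{eq:r} and~\eqref{eq:h}, $\mathbb E\,\pi(M(A))\ge1-\varepsilon$ for large $k$. Security now gives
$$(\alpha+2\varepsilon)\,\tau(L)=\mathbb E\,\tau(A)\ge\mathbb E\,\pi(M(A))\ge1-\varepsilon.\qedhere$$
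\end{proof}

\begin{theorem}\label{thm:PoSSlower}
For every $\alpha\in(0,1)$, we have $PoSS(\alpha)\ge1/\alpha$.
\end{theorem}

\begin{proof}
Let $0<\varepsilon<\min\{\alpha,(1-\alpha)/2\}$, and take $B$ and $k$ as in Lemma~\ref{lem:tree}. In the PoS protocol of service $u$, let $w_u$ stake $\pi_u$, and let each leaf in $L_u$ stake $\varepsilon/(k\ell)$. The leaves together stake $\varepsilon\pi_u$, a share below $\alpha$. Every attack therefore includes $w_u$ and costs at least $\pi_u$, so the protocol is secure.

The aggregate $G$ of these protocols has underlying graph $H_k$. Each leaf takes part in $k$ protocols, so its stake is $\varepsilon/\ell$. Hence $\sigma(L)=\varepsilon$ and $T(\sigma)=1+\varepsilon$.

Let $\tau\ge\sigma$ make $G$ secure. If $T(\tau)>B$, the added stake exceeds $1/\alpha$. Otherwise Lemma~\ref{lem:tree} applies, and the added stake is at least $\tau(L)-\varepsilon$. In both cases,
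$$\frac{T(\tau)-T(\sigma)}{T(\sigma)}\ge\frac1{1+\varepsilon}\left(\frac{1-\varepsilon}{\alpha+2\varepsilon}-\varepsilon\right).$$
The right-hand side tends to $1/\alpha$ as $\varepsilon\to0$.
\end{proof}

The matching upper bound holds even if we insist on condition~\eqref{eq:eigen}.

\begin{proposition}\label{prop:PoSSupper}
For every restaking graph, secure or not, there is a stake vector $\tau\ge\sigma$ that satisfies~\eqref{eq:eigen} and has
$$T(\tau)-T(\sigma)\le\sum_{s\in S}\frac{\pi_s}{\alpha_s}.$$
In particular, $PoSS(G)\le1/\alpha$ for every aggregate $G$ whose security parameters are all at least $\alpha$.
\end{proposition}

\begin{proof}
On the set of vectors $\tau\ge\sigma$, consider
$$F(\tau)=\sum_{s\in S}\frac{\pi_s}{\alpha_s}\ln\tau(N(s))-T(\tau),$$
with $\ln0=-\infty$. This function is upper semicontinuous and tends to $-\infty$ as $T(\tau)\to\infty$. So it has a maximizer $\tau$, at which all $\tau(N(s))$ are positive.

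We have $\partial F/\partial\tau_v=g_v(\tau)-1$. Every coordinate may be increased, so $g_v(\tau)\le1$ for all $v$, which is~\eqref{eq:eigen}. A coordinate with $\tau_v>\sigma_v$ may also be decreased, so there $g_v(\tau)=1$. Consequently,
$$T(\tau)-T(\sigma)\le\sum_{v:\,\tau_v>\sigma_v}\tau_v\le\sum_{v\in V}\tau_vg_v(\tau)=\sum_{s\in S}\frac{\pi_s}{\alpha_s}.$$
The last statement follows from $T(\pi)\le T(\sigma)$.
\end{proof}

\begin{corollary}
$PoSS(\alpha)=1/\alpha$ for every $\alpha\in(0,1)$.
\end{corollary}

When there are no initial stakes, separate PoS protocols can be secured with total stake $T(\pi)$~\cite[Proposition~2]{MS}. The tree determines the corresponding worst case for restaking.

\begin{corollary}\label{cor:free}
Let all services have parameter $\alpha\in(0,1)$, and let the stakes be chosen freely. Every graph has a stake vector of total at most $T(\pi)/\alpha$ that satisfies~\eqref{eq:eigen}. For every $\eta>0$, there is a graph on which every secure stake vector has total at least $(1/\alpha-\eta)T(\pi)$.
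\end{corollary}

\begin{proof}
The first statement is Proposition~\ref{prop:PoSSupper} with $\sigma=0$. For the second, take $\varepsilon$, $B$ and $k$ as in Lemma~\ref{lem:tree}. For each leaf, add to $H_k$ a service of value $\varepsilon/\ell$ secured by that leaf alone. The total value becomes $1+\varepsilon$. A secure stake vector $\tau$ must have $\tau_v\ge\varepsilon/\ell$ on the leaves, and it also makes $H_k$ secure. Either $T(\tau)>B$ or the lemma applies, and in both cases $T(\tau)\ge(1-\varepsilon)/(\alpha+2\varepsilon)$. It remains to take $\varepsilon$ small.
\end{proof}

\subsection*{Interpretation of Results}

The following table evaluates the bounds at the three security parameters that~\cite{MS} lists as typical. The lower bound $1/4$ in the last row is Example~1 of that paper.

\begin{center}
\begin{tabular}{c|c|c|c}
$\alpha$ & bound on $RS(\alpha)$ in~\cite{MS} & $RS(\alpha)$ & $PoSS(\alpha)$\\ \hline
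$1/4$ & $4$ & exactly $1$ & exactly $4$\\
$1/3$ & $3$ & between $1/2$ and $1$ & exactly $3$\\
$1/2$ & $2$ & between $1/4$ and $1$ & exactly $2$
\end{tabular}
\end{center}

At each of these parameters, leaving restaking for separate PoS protocols never requires more than doubling the total stake. The opposite move can multiply it by almost three, four or five. More generally, $PoSS(\alpha)\ge2RS(\alpha)$ for every $\alpha\le1/2$.

These are worst-case statements. The trees $H_k$ are very large, and we do not suggest that deployed networks resemble them. They show that any better guarantee must use more information about the network than its security parameter. In the same way, a test more refined than~\eqref{eq:eigen} may save stake on particular graphs, but by Corollary~\ref{cor:free} even an exact test does not lower the worst-case requirement.

\section{Conclusion}

For a common security parameter $\alpha$, the worst-case PoS savings equal $1/\alpha$ for all $\alpha\in(0,1)$, and the worst-case restaking savings equal $\frac1{2\alpha}-1$ for $\alpha\le1/4$. In these ranges, neither bound can be improved.

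The main question left open is whether $RS(1/3)=1/2$. Our proof does not extend directly. At $\alpha=1/3$, an assignment could give a service only $3\pi_s$ in place of $4\pi_s$. Both sides of the random partition would then have to attack each service with probability at least $1/2$. For a service with four equal validators, this probability is $3/8$.

\end{document}
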